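\documentclass[11pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[sort]{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newcommand{\rd}{\mathrm{d}}
\newcommand{\Amat}{\mathsf{A}}
\newcommand{\Imat}{\mathsf{I}}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\tG}{\widetilde{\mathcal{G}}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\wass}{\mathcal{W}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title[Small Defects Freeze the Gradient Flow]{Stochastic Inverse Problem: Small Defects Freeze the Wasserstein Gradient Flow}
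\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A stochastic inverse problem asks for a parameter distribution whose push-forward matches a measured distribution. Li, Oprea, Wang and Yang showed that the Wasserstein gradient flow of the KL misfit solves it exponentially fast when the data are strongly log-concave and the Jacobian of the forward map is bounded below everywhere. We show that the conclusion can fail completely if this bound is lost on a tiny set. For a scalar observation and arbitrary positive continuous initial and data densities, we change a linear map on a set of volume $\eps$ so that the simulated data remain within $\eps$ of their initial law for all time. Ordinary gradient descent notices the change from at most a fraction $\eps$ of the initial points. The result covers a class of $f$-divergences and gives Gaussian examples in all under-determined dimensions. If the Jacobian drops to $\sigma$ instead of zero, the flow can wait for a time of order $\sigma^{-2}$, matching the known upper bound. In contrast, the flow of the Wasserstein misfit is barely affected by a small compact defect.
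\end{abstract}

\maketitle

\section{Introduction}
An inverse problem seeks a parameter $u\in\bbR^m$ that a forward map $\calG$ sends to the data $y\in\bbR^n$. A standard solver is the gradient descent
\begin{equation}\label{eq:det}
\dot u=-\nabla_u|\calG(u)-y|^2\,.
\end{equation}
Its residual decays exponentially whenever
\begin{equation}\label{eq:jac}
D\calG(u)D\calG(u)^\top\succeq\sigma_0^2\,\Imat_n\qquad\text{for all }u\in\bbR^m\,.
\end{equation}
This condition is only used along the trajectory. If it fails on a small set, which we call a \emph{defect}, the trajectories that miss the defect converge as before.

When the parameter is random, the data form a probability measure $\nu$, and one seeks a measure $\rho$ with $\calG\#\rho=\nu$~\cite{BBE,LOWY2}. The counterpart of~\eqref{eq:det}, proposed in~\cite{LWY}, is the Wasserstein gradient flow
\begin{equation}\label{eq:flow}
\partial_t\rho=\nabla\cdot\Big(\rho\,\nabla\frac{\delta E}{\delta\rho}\Big)\,,\qquad E[\rho]=D_f(\calG\#\rho\,\|\,\nu)\,,
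\end{equation}
where $D_f$ is an $f$-divergence. Li, Oprea, Wang and Yang proved that its strictly positive equilibria are global minimizers~\cite[Proposition 1]{LOWY}. For the KL divergence they also proved~\cite[Corollary 1]{LOWY} that if~\eqref{eq:jac} holds and $\nu$ is $\lambda$-strongly log-concave, then regular solutions satisfy
\begin{equation}\label{eq:LOWY}
E[\rho(t)]\le e^{-2\lambda\sigma_0^2t}\,E[\rho(0)]\,.
\end{equation}

There seems to be room to improve this estimate. The law $\calG\#\rho(t)$ diffuses with a mobility $B_t(y)$, the conditional \emph{average} of $D\calG D\calG^\top$ over the fibre $\calG^{-1}(y)$~\cite[Section 4.2]{LOWY}. One might therefore hope to replace $\sigma_0$ by a typical singular value, at the price of an error that is small when little mass can reach the defect. Our question is:
\begin{center}
\emph{how much harm can a small defect in the forward map do to the flow~\eqref{eq:flow}?}
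\end{center}
We divide it into three problems.
\begin{itemize}
\item \textbf{Problem I: Small Defects.} Suppose that~\eqref{eq:jac} fails only on a tiny set. Does a flow started from a positive density fit the data at least approximately?
\item \textbf{Problem II: The Time Scale.} Suppose that~\eqref{eq:jac} holds, but the Jacobian is small only on a set of small mass. Is the time $\sigma_0^{-2}$ in~\eqref{eq:LOWY} really needed?
\item \textbf{Problem III: The Choice of Misfit.} Is the Wasserstein misfit as sensitive to defects as an $f$-divergence?
\end{itemize}
Our findings are as follows.
\begin{itemize}
\item[1.] An arbitrarily small defect can stop essentially \emph{all} progress, forever (Theorem~\ref{thm:freeze}). For $n=1$ this holds for every initial law and data law with positive continuous densities and finite misfit. The perturbation can be made small in $W^{s,p}$ whenever $(s-1)p<m$, and this threshold is sharp up to the endpoint. Gaussian examples exist for all $m>n$ (Corollary~\ref{cor:vector}).
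\item[2.] The time $\sigma_0^{-2}$ is needed even for maps that are linear, with unit slope, along all but a fraction $\eps$ of their gradient lines (Theorem~\ref{thm:rate}). Moreover, perturbing our example by $\kappa$ in $C^1$ does not release the KL flow before a time of order $\kappa^{-2}$ (Theorem~\ref{thm:persist}).
\item[3.] For the map of Theorem~\ref{thm:freeze}, the flow of the squared Wasserstein misfit converges exponentially up to an error $\eps$ (Theorem~\ref{thm:wass}).
\end{itemize}

It is clear that a local maximum of $\calG$ can trap the particles near it. The point of Theorem~\ref{thm:freeze} is that these few particles stop all the others, including those that never approach the defect. Particles with the same output and the same slope $|\nabla\calG|$ have the same velocity in data space, so their outputs move in single file. The trapped particles cannot pass the maximal value, and an $f$-divergence does not let them pile up below it. The whole file then has to wait.

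Preservation of order is familiar for one-dimensional populations driven by a common pressure; see Bertsch, Gurtin and Hilhorst~\cite{BGH} and, for the time-discrete scheme, Kim and M\'esz\'aros~\cite{KM}. Lemma~\ref{lem:order} adapts this idea to the fibres of $\calG$. An immobile species acting as a barrier was observed numerically in~\cite{ARSW}. Other negative results for the KL flow concern multimodal targets~\cite{MKGL} or explicit time stepping~\cite{XL}. Here the target may be Gaussian, and the failure persists as the time step tends to zero. We know of no earlier result in which a vanishing amount of trapped mass stops the flow~\eqref{eq:flow}.

Sections~\ref{sec:I}, \ref{sec:II} and~\ref{sec:III} treat the three problems in turn. Except in Section~\ref{sec:vector}, we take $n=1$ and $m\ge2$, and write
\[
u=(x,z)\in\bbR\times\bbR^{m-1}\,,\qquad \Amat u=x\,.
\]
The function $f:[0,\infty)\to[0,\infty)$ in $D_f(\mu\|\nu)=\int f(\rd\mu/\rd\nu)\,\rd\nu$ is convex and continuous, smooth on $(0,\infty)$, and satisfies
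\begin{equation}\label{eq:f}
f(1)=0\,,\qquad \lim_{h\to\infty}f(h)/h=\infty\,,\qquad f(2h)\le C(1+f(h))\,.
\end{equation}
We set $D_f(\mu\|\nu)=\infty$ unless $\mu\ll\nu$. Examples are KL, with $f(h)=h\log h-h+1$, and $\chi^2$. The initial law $\rho_0\in\calP_2(\bbR^m)$ and the data law $\nu=q(y)\,\rd y\in\calP_2(\bbR)$ have positive continuous densities, and
\[
\mu_0:=\Amat\#\rho_0\,,\qquad E_0:=D_f(\mu_0\|\nu)<\infty\,.
\]
Finally, $\wass_2$ is the quadratic Wasserstein distance, and $\dK$ is the supremum distance between distribution functions on $\bbR$.

\section{Problem I: small defects}\label{sec:I}
In this section we compare the effect of a defect on~\eqref{eq:det} with its effect on~\eqref{eq:flow}.

\subsection{Defects in the deterministic setting}
Suppose that $\calG=\Amat$ outside a compact set $S$. We call $S+\bbR e_1$ the \emph{shadow} of $S$. A solution of~\eqref{eq:det} that starts outside the shadow stays on a line parallel to $e_1$, and its residual is $e^{-2t}$ times the initial one. If the initial guess is drawn from $\rho_0$, the probability of failure is thus at most the $\rho_0$-mass of the shadow.

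\subsection{Defects in the stochastic setting}
Equation~\eqref{eq:flow} is a cross-diffusion system with one species for each gradient line of $\calG$. Existence and uniqueness are delicate for such systems even with two species~\cite{Elbar,CJSY}, so we treat three notions of flow together. Let $\calG:\bbR^m\to\bbR$ be a smooth Lipschitz surjection with $E[\rho_0]<\infty$.
\begin{itemize}
\item A \emph{discrete flow} with step $\tau$ is $\rho(t)=\rho^{\lfloor t/\tau\rfloor}$, where $\rho^0=\rho_0$ and, as in~\cite{JKO},
\begin{equation}\label{eq:JKO}
\rho^{k+1}\in\argmin_{\rho\in\calP_2(\bbR^m)}\ E[\rho]+\frac1{2\tau}\wass_2^2(\rho,\rho^k)\,.
\end{equation}
\item A \emph{minimizing movement} is a limit of discrete flows along a sequence $\tau\to0$, in the sense of weak convergence at every time.
\item A \emph{weak solution} on $[0,T]$ is a weakly continuous curve starting at $\rho_0$ that solves
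\[
\partial_t\rho+\nabla\cdot\big(\rho\,v(t,\calG)\nabla\calG\big)=0\,,\qquad v=-\partial_yf'(r/q)\,,
\]
in distributions, where $r(t,\cdot)$ is the density of $\calG\#\rho(t)$. We require
\begin{equation}\label{eq:EDI}
E[\rho(t)]+\int_0^t\!\!\int v(t',\calG)^2|\nabla\calG|^2\,\rd\rho(t')\,\rd t'\le E[\rho_0]\,,
\end{equation}
and $r\in L^3((0,T)\times I)$ for every \emph{regular} interval $I$, that is, every compact interval with $\inf_{\calG^{-1}(I)}|\nabla\calG|>0$.
\end{itemize}
Flows of the first two kinds exist for all time, since $E\ge0$ is weakly lower semicontinuous and closed $\wass_2$-balls are weakly compact~\cite[Section 2.2]{AGS}. We do not assert that weak solutions exist, and of $v$ we use only that it is a Borel function of $(t,y)$. For KL the $L^3$ condition is automatic. Indeed, \eqref{eq:EDI} puts $\sqrt{r/q}$ in $L^2(0,T;H^1(I))$, which together with the bound on the mass gives $r\in L^2(0,T;L^\infty(I))$.

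We call a flow \emph{$\eps$-frozen} at time $t$ if
\[
\dK(\calG\#\rho(t),\mu_0)\le\eps\qquad\text{and}\qquad E[\rho(t)]\ge E_0-\eps\,.
\]

\begin{theorem}\label{thm:freeze}
Let $\eps\in(0,1)$, and let $s\ge1$ be an integer and $p\in[1,\infty)$ with $(s-1)p<m$. There are $\tau_0>0$ and a smooth map $\calG:\bbR^m\to\bbR$ with the following properties.
\begin{itemize}
\item[1)] The defect is small: $\calG=\Amat$ outside a compact set of volume at most $\eps$, whose shadow has $\rho_0$-mass at most $\eps$. Moreover,
\[
\|\calG-\Amat\|_{L^\infty}+\|\calG-\Amat\|_{W^{s,p}}\le\eps\,,\qquad|\nabla\calG|\le L\,,\qquad E[\rho_0]\le E_0+\eps\,,
\]
where $L$ depends only on $m$.
\item[2)] The flow is frozen: every discrete flow with $\tau\le\tau_0$, every minimizing movement and every weak solution is $\eps$-frozen at all times at which it is defined.
\end{itemize}
\end{theorem}

Note that $\min E=0$, as one sees by placing $\nu$ on a line that misses the defect. The proof occupies the next three subsections.

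\subsection{Particles keep their order}\label{sec:particles}
Here $\calG$ is any smooth Lipschitz surjection. Fix positive numbers $M\ge E[\rho_0]$, $\beta$, $\theta$ and $T$, and set
\begin{equation}\label{eq:tau0}
\tau_0=\beta\theta^2/(2M)\,.
\end{equation}
We represent a flow up to time $T$ by a random particle $(U_0,\dots,U_K)$.

For a discrete flow with $\tau\le\tau_0$, let $K=\lfloor T/\tau\rfloor$ and glue optimal plans, so that $(U_k,U_{k+1})$ is an optimal coupling of $\rho^k$ and $\rho^{k+1}$. Put $\mathcal A=\tau^{-1}\sum_{k<K}|U_{k+1}-U_k|^2$. Comparing $\rho^{k+1}$ with $\rho^k$ in~\eqref{eq:JKO} gives
\begin{equation}\label{eq:sum}
\sum_{k\ge0}\wass_2^2(\rho^k,\rho^{k+1})\le2\tau E[\rho_0]\,.
\end{equation}
For a weak solution, the superposition principle~\cite[Theorem 8.2.1]{AGS} provides a random absolutely continuous path with $U(t)\sim\rho(t)$ and $\dot U=v(t,\calG(U))\nabla\calG(U)$. Put $\mathcal A=\int_0^T|\dot U|^2\,\rd t$ and $U_k=U(k\tau)$, where $K$ is so large that $\tau=T/K\le\tau_0$.

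In both cases $\bbE\mathcal A\le2M$, $U_K\sim\rho(T)$, and the law of $Y_k:=\calG(U_k)$ has divergence at most $M$ from $\nu$. Choose $R$ with $\rho_0(|u|>R)\le\beta$, and let $\Omega=\{\mathcal A\le2M/\beta,\ |U_0|\le R\}$. By the Markov and Cauchy--Schwarz inequalities, $\bbP(\Omega)\ge1-2\beta$, and on $\Omega$
\begin{equation}\label{eq:Omega}
|U_{k+1}-U_k|\le\theta\,,\qquad|U_k|\le R_T:=R+\sqrt{2MT/\beta}\,.
\end{equation}
For a weak solution, the whole path between times $k\tau$ and $(k+1)\tau$ stays within $\theta$ of $U_k$ on $\Omega$.

Let $(U'_k)$ be an independent copy of the particle. We say that the two \emph{cross in $V$ at step $k$} if both belong to $\Omega$, $U_k,U_k'\in V$, and $(Y_k-Y_k')(Y_{k+1}-Y_{k+1}')<0$.

\begin{lemma}\label{lem:order}
Let $V$ be a Borel set and $0\le\kappa\le1/10$. Suppose that $\big||\nabla\calG|-1\big|\le\kappa$ on the $2\theta$-neighbourhood of $V$.
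\begin{itemize}
\item[1)] For a discrete flow, a crossing in $V$ at step $k$ almost surely implies
\[
|Y_k-Y_k'|\le7\kappa\Delta\,,\qquad\Delta:=\max\{|U_{k+1}-U_k|,\,|U_{k+1}'-U_k'|\}\,.
\]
In particular, crossings in $V$ have probability zero if $\kappa=0$.
\item[2)] For a weak solution, crossings in $V$ have probability zero if $\kappa=0$ and $\calG$ maps that neighbourhood into a regular interval $I$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of 1)]
The cost $\cost(u,y)=\dist(u,\calG^{-1}(y))^2$ is finite and lower semicontinuous. Given a coupling $(U,Y)$ of $\rho^k$ and $\calG\#\rho^{k+1}$, select measurably a point of $\calG^{-1}(Y)$ nearest to $U$. Its law has the same energy as $\rho^{k+1}$, so~\eqref{eq:JKO} gives
\[
\bbE\,\cost(U,Y)\ge\wass_2^2(\rho^k,\rho^{k+1})=\bbE|U_k-U_{k+1}|^2\ge\bbE\,\cost(U_k,Y_{k+1})\,.
\]
Hence $(U_k,Y_{k+1})$ is optimal for $\cost$, and $U_{k+1}$ is almost surely a nearest point to $U_k$ on its level set. An optimal plan of finite cost is concentrated on a $\cost$-cyclically monotone set~\cite[Theorem 5.10]{Villani}. Any two points $(u,y)$ and $(u',y')$ of this set satisfy
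\begin{equation}\label{eq:mono}
\cost(u,y)+\cost(u',y')\le\cost(u,y')+\cost(u',y)\,.
\end{equation}

Fix $u\in V$ and let $d(a)=\dist(u,\calG^{-1}(\calG(u)+a))$. For $0\le a_1<a_2\le(1+\kappa)\theta$ we have
\[
\frac{a_2-a_1}{1+\kappa}\le d(a_2)-d(a_1)\le\frac{a_2-a_1}{1-\kappa}\,.
\]
For the upper bound, follow the gradient line from a nearest point of the lower level. Doing so first with $a_1=0$ shows that all these paths stay within $a_2/(1-\kappa)<2\theta$ of $u$. For the lower bound, note that a shortest segment to the upper level meets the lower level. The same argument applies to levels below $\calG(u)$. Therefore $\cost(u,\cdot)$ is Lipschitz for $|y-\calG(u)|\le(1+\kappa)\theta$, and almost everywhere in that range
\begin{equation}\label{eq:dc}
\big|\partial_y\cost(u,y)-2(y-\calG(u))\big|\le6\kappa\,|y-\calG(u)|\,.
\end{equation}

Consider a crossing, say with $Y_k<Y_k'$ and $Y_{k+1}>Y_{k+1}'$. Every $y\in[Y_{k+1}',Y_{k+1}]$ lies within $(1+\kappa)\Delta$ of both $Y_k$ and $Y_k'$, and $\Delta\le\theta$. By~\eqref{eq:mono} and~\eqref{eq:dc},
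\[
0\ge\int_{Y_{k+1}'}^{Y_{k+1}}\big[\partial_y\cost(U_k,y)-\partial_y\cost(U_k',y)\big]\,\rd y\ge(Y_{k+1}-Y_{k+1}')\big[2(Y_k'-Y_k)-14\kappa\Delta\big]\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of 2)]
Put $\bar r=r\mathbf 1_I$ and $\bar\jmath=v\bar r$. On $(0,T)\times\bbR$ we have $\bar r\in L^3$, and $v\sqrt{\bar r}\in L^2$ by~\eqref{eq:EDI}. Thus $\bar\jmath\in L^{3/2}$. During a crossing step, both outputs stay in $I$ and solve $\dot Y=v(t,Y)$. Let $H_\gamma$ be a smooth nondecreasing function that rises from $0$ to $1$ on $[-\gamma,\gamma]$. Over a crossing step, $H_\gamma(Y-Y')$ changes by one when $\gamma$ is small. By Fatou's lemma and independence, the probability of a crossing is at most the lower limit, as $\gamma\to0$, of
\begin{align*}
&\int_0^T\!\!\iint H_\gamma'(y-y')\,|v(t,y)-v(t,y')|\,\bar r(t,y)\bar r(t,y')\,\rd y\,\rd y'\,\rd t\\
&\qquad\le\sup_{|a|\le\gamma}\int_0^T\!\!\int\big|\bar\jmath(t,y)\,\bar r(t,y-a)-\bar r(t,y)\,\bar\jmath(t,y-a)\big|\,\rd y\,\rd t\,.
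\end{align*}
This tends to zero, because translations are continuous in $L^3$ and in $L^{3/2}$.
\end{proof}

\subsection{Construction of the map}\label{sec:construction}
The building block consists of a conical hill and a conical pit, both of unit slope; see Figure~\ref{fig:block}.

\begin{figure}[h!]
\centering
\begin{tikzpicture}[xscale=0.5,yscale=0.42]
\clip (-12,-4.2) rectangle (13,4.2);
\fill[orange!20] (-11,-1) rectangle (11,1);
\draw[->] (-11,0)--(11.6,0) node[right]{$x$};
\draw[thick,blue,rounded corners=2pt] (-10,-10)--(-9,-2)--(-6,1)--(-3,-2)--(-2.5,-2.5)--(2.5,2.5)--(3,2)--(6,-1)--(9,2)--(10,10);
\node at (-6,1.8) {hill};
\node at (6,-1.8) {pit};
\end{tikzpicture}
\caption{A sketch of $P_\eta$ along the $x$-axis. On the shaded band of levels, $|\nabla P_\eta|=1$ except at the two rounded tips.}\label{fig:block}
\end{figure}

Let $\phi$ be a smooth even convex function with $\phi(t)=|t|$ for $|t|\ge1$ and $\phi''(0)>0$. For $0<\eta\le1/100$, set $\phi_\eta(t)=\eta\phi(t/\eta)$. For $t\ge0$ we have $t\le\phi_\eta(t)\le\max\{t,\eta\}$ and $c\min\{1,t/\eta\}\le\phi_\eta'(t)\le1$. With $o=-6e_1$, define
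\[
P_\eta(u)=1-\phi_\eta(|u-o|)\qquad\text{for }|u-o|\le3\,.
\]
On the shell $3\le|u-o|\le4$, both $1-|u-o|$ and $x$ take values in $[-10,-2]$. There we pass from the first function to the second by a cutoff that is constant near each boundary sphere. We then add a small generic linear function, multiplied by a cutoff that is supported inside the shell and equals one near the critical set. By Sard's theorem, the result has only nondegenerate critical points in the shell. It takes values in $[-11,-3/2]$ and does not depend on $\eta$. Finally, set $P_\eta(u)=-P_\eta(-u)$ for $|u+o|\le4$, and $P_\eta(u)=x$ outside the two balls $\{|u\pm o|\le4\}$.

\begin{lemma}\label{lem:block}
The function $P_\eta$ is smooth, $|P_\eta|\le11$ on $\{|x|\le11\}$, and $|\nabla P_\eta|=1$ on $\{|P_\eta|\le1-\eta\}$. The following bounds are uniform in $\eta$.
\begin{itemize}
\item[1)] $|\nabla P_\eta|\le L$, and $P_\eta-x$ is bounded in $W^{s,p}$ if $(s-1)p<m$.
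\item[2)] The push-forward under $P_\eta$ of Lebesgue measure on the two balls has a density $\psi_\eta$ that is bounded in $L^{p'}$ for every $p'<\infty$, and in $L^\infty$ if $m\ge3$.
\end{itemize}
\end{lemma}
\begin{proof}
The first assertions follow from the definition. Part 1) follows from $|D^i[\phi_\eta(|u|)]|\le C_i|u|^{1-i}$ for $i\ge1$. For part 2), each cone contributes the density $Ct^{m-1}/\phi_\eta'(t)$, where $t\le3$ is the radius of the level set. This is uniformly bounded because $m\ge2$. Cover the shells by finitely many charts in which $P_\eta$ is either a coordinate or, by the Morse lemma, a constant plus $\sum_i\pm t_i^2$. Charts of the first kind give bounded densities. In a chart of the second kind, fix all but two variables. On a square, $\pm(t_1^2+t_2^2)$ has a bounded density and $t_1^2-t_2^2$ has a logarithmic singularity. Minkowski's inequality in the remaining variables gives the bound. If $m\ge3$, we can choose two variables with the same sign.
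\end{proof}

We now choose the parameters, in the following order. Fix any $M\ge E_0+1$.

\smallskip\noindent\textbf{Step 1: the levels.} Since $D_f(\cdot\|\nu)$ is weakly lower semicontinuous, there is an integer $N\ge3/\eps$ such that
\begin{equation}\label{eq:N}
\dK(\mu,\mu_0)\le3/N\quad\Longrightarrow\quad D_f(\mu\|\nu)\ge E_0-\eps\,.
\end{equation}
Let $F$ be the distribution function of $\mu_0$, and define $y_j$ by $F(y_j)=j/N$ for $1\le j<N$.

\smallskip\noindent\textbf{Step 2: the size.} For $0<\ell\le1/11$ with $30\ell<\min_j(y_{j+1}-y_j)$, set
\begin{equation}\label{eq:G}
\calG(u)=y_j+\ell P_\eta\Big(\frac{u-y_je_1}{\ell}\Big)\quad\text{if }|x-y_j|\le11\ell\,,\qquad\calG(u)=x\quad\text{otherwise}\,.
\end{equation}
The defect $S$ is a union of $2(N-1)$ closed balls of radius $4\ell$, and its shadow is $\{|z|\le4\ell\}$. We have $|\calG-\Amat|\le22\ell$ and $\|D^i(\calG-\Amat)\|_{L^p}\le C\ell^{1-i+m/p}$ for $i\le s$.

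To estimate the initial energy, let $J=\bigcup_j[y_j-11\ell,y_j+11\ell]$ and $h_0=\rd\mu_0/\rd\nu$. Write $\calG\#\rho_0=(h_1+h_2)\nu$, where $h_1$ comes from the complement of $S$ and $h_2$ from $S$. Then $h_1\le h_0$, and outside $J$ we have $h_1=h_0$ and $h_2=0$. On the $j$-th interval, $h_2(y)\le C\ell^{m-1}\psi_\eta((y-y_j)/\ell)$. By~\eqref{eq:f}, $f$ has polynomial growth, and for some $p'<\infty$
\[
f(h_1+h_2)\le f(0)+f(2h_0)+f(2h_2)\le C\big(1+f(h_0)+h_2^{p'}\big)\,.
\]
The $\nu$-integral of the right side over $J$ tends to zero with $\ell$, by Lemma~\ref{lem:block}. Hence $E[\rho_0]\to E_0$ uniformly in $\eta$. We fix $\ell$ so small that $\mu_0(J)\le1/(2N)$ and part 1) of Theorem~\ref{thm:freeze} holds for every $\eta$.

\smallskip\noindent\textbf{Step 3: the tips.} Let $B_j^+$, $B_j^0$ and $B_j^-$ be the balls of radius $\ell/4$ centred at the hill $(y_j-6\ell)e_1$, at $y_je_1$, and at the pit $(y_j+6\ell)e_1$. Let $4\beta>0$ be the least $\rho_0$-mass of these balls. If $D_f(\mu\|\nu)\le M$, then $\mu(I)\le H\nu(I)+M\sup_{h\ge H}h/f(h)$ for every interval $I$ and all large $H$. We can therefore fix $\eta$ so small that, with $\delta:=\ell\eta$,
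\begin{equation}\label{eq:nopile}
D_f(\mu\|\nu)\le M\,,\quad|I|\le12\delta\qquad\Longrightarrow\qquad\mu(I)<\beta\,.
\end{equation}
Set $\theta=\delta/(2L)$, define $\tau_0$ by~\eqref{eq:tau0}, and let $V_j=\{|\calG-y_j|\le\ell-4\delta\}$. By Lemma~\ref{lem:block},
\begin{equation}\label{eq:eik}
|\nabla\calG|=1\quad\text{on }\{|\calG-y_j|\le\ell-\delta\}\,,
\end{equation}
and this set contains the $2\theta$-neighbourhood of $V_j$.

\subsection{Each block pins a quantile}
For use in Section~\ref{sec:II}, we allow the flow to be driven by a map $\tG$ close to $\calG$. We also allow extra variables on which $\calG$ does not depend. The balls above, and distances to their centres, then refer to the first $m$ variables.

\begin{proposition}\label{prop:pin}
Let $m'\ge0$, let $\tilde\rho_0\in\calP_2(\bbR^{m}\times\bbR^{m'})$ have first marginal $\rho_0$, and let $\tG:\bbR^{m+m'}\to\bbR$ be a smooth Lipschitz surjection with $D_f(\tG\#\tilde\rho_0\|\nu)\le M$. Consider a discrete flow with $\tau\le\tau_0$, or a weak solution, for $\tG$ starting at $\tilde\rho_0$. Represent it up to time $T$ as in Section~\ref{sec:particles}, with $Y_k=\tG(U_k)$. Assume that
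\begin{itemize}
\item[(a)] $|Y_k-\calG(U_k)|\le\delta$ on $\Omega$ for all $k\le K$;
\item[(b)] for each $j$, two independent particles cross in $V_j$ at some step with probability at most $\beta^2$.
\end{itemize}
Then $\dK(\tG\#\rho(T),\mu_0)\le3/N$.
\end{proposition}

\begin{proof}
Fix $j$. The event $\Omega\cap\{U_0\in B_j^0\}$ has probability at least $2\beta$. By (b) and Fubini's theorem it contains a particle, the \emph{marker}, which an independent particle crosses in $V_j$ with probability at most $\beta$. Denote the outputs of the marker by $\xi_0,\dots,\xi_K$; these are now fixed numbers. Remove from $\Omega$ the particles that cross the marker in $V_j$, and the null event that $Y_k=\xi_k$ for some $k$. The remaining event $\Omega^*$ has probability at least $1-3\beta$. Hence each of the events $\Omega^\pm=\Omega^*\cap\{U_0\in B_j^\pm\}$ has probability at least $\beta$.

We prove by induction on $k$ that
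\begin{itemize}
\item[(i)] $Y_k-\xi_k$ has the same sign as $Y_0-\xi_0$ on $\Omega^*$;
\item[(ii)] on $\Omega^\pm$, the point $U_k$ is within $2\ell$ of the centre of $B_j^\pm$;
\item[(iii)] $|\xi_k-y_j|\le\ell-11\delta$.
\end{itemize}
Since $|\xi_0-y_j|\le\ell/4+\delta$ and $\delta\le\ell/100$, these hold for $k=0$. Also $\pm(Y_0-y_j)\ge3\ell/4-\delta$ on $\Omega^\pm$, so $\Omega^+$ starts above the marker and $\Omega^-$ below it.

Assume (i)--(iii) for some $k<K$. On $\Omega$, an output changes by at most $L\theta+2\delta\le3\delta$ in one step. A particle of $\Omega^*$ that changes side at step $k$ must therefore have $|Y_k-\xi_k|\le6\delta$. By (iii) and (a), both it and the marker then lie in $V_j$. This is excluded by the definition of $\Omega^*$, so (i) holds for $k+1$.

Let $o^+$ be the centre of $B_j^+$. On $\Omega^+$ we have $|U_{k+1}-o^+|\le2\ell+\theta\le3\ell$, so $U_{k+1}$ is still on the cone. Using (i) for $k+1$, we find
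\[
y_j+\ell-|U_{k+1}-o^+|\ \ge\ \calG(U_{k+1})\ \ge\ Y_{k+1}-\delta\ >\ \xi_{k+1}-\delta\ \ge\ y_j-\ell+7\delta\,.
\]
This proves (ii) on $\Omega^+$. It also shows that $Y_{k+1}\in(\xi_{k+1},\,y_j+\ell+\delta]$ with probability at least $\beta$. By~\eqref{eq:nopile} this interval is longer than $12\delta$, that is, $\xi_{k+1}<y_j+\ell-11\delta$. The symmetric argument in the pit gives (ii) on $\Omega^-$ and $\xi_{k+1}>y_j-\ell+11\delta$. The induction is complete.

Let $F_T$ be the distribution function of $Y_K$. By~\eqref{eq:G} and (a), a particle of $\Omega^*$ that starts with $x<y_j-11\ell$ starts below the marker. It therefore ends below $y_j+\ell$. Since $3\beta\le\mu_0(J)\le1/(2N)$, we obtain
\[
F_T(y_j+\ell)\ge F(y_j-11\ell)-3\beta\ge\frac{j-1}N\,,\qquad\text{and likewise}\qquad F_T(y_j-\ell)\le\frac{j+1}N\,.
\]
Now let $y_j\le y\le y_{j+1}$, with $y_0=-\infty$ and $y_N=\infty$. The bounds at $y_{j-1}+\ell$ and $y_{j+2}-\ell$ give $(j-2)/N\le F_T(y)\le(j+3)/N$; each inequality is trivial when its index is out of range. As $j/N\le F(y)\le(j+1)/N$, the claim follows.
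\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:freeze}]
Part 1) was arranged in Step 2. For part 2), take $m'=0$ and $\tG=\calG$ in Proposition~\ref{prop:pin}. Condition (a) is trivial. By~\eqref{eq:eik} and Lemma~\ref{lem:order} with $\kappa=0$, the probability in (b) is zero for every $T$. Thus $\dK(\calG\#\rho(T),\mu_0)\le3/N$ for discrete flows and weak solutions. This bound is preserved by weak limits, so it also holds for minimizing movements. We conclude by~\eqref{eq:N}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:freeze} rules out several natural improvements of~\cite{LOWY}.
\begin{itemize}
\item Positivity of the equilibrium in~\cite[Proposition 1]{LOWY} cannot be replaced by positivity of the initial density.
\item Condition~\eqref{eq:jac} cannot be replaced by a lower bound on the initial mobility. For $m\ge3$, Step 2 gives $h_2\le C\ell^{m-1}$, while $h_1\ge c>0$ on $J$. Hence $B_0\ge h_1/(h_1+h_2)\ge1-C\ell^{m-1}$ almost everywhere.
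\item Closeness to a linear map in $W^{s,p}$ does not help when $(s-1)p<m$. When $(s-1)p>m$ it implies~\eqref{eq:jac} by Sobolev embedding, and~\eqref{eq:LOWY} applies. We do not treat the endpoint.
\end{itemize}
\end{remark}

\section{Problem II: the time scale}\label{sec:II}
We now remove the critical points of our example and measure how long the flow waits. We then consider general perturbations and vector-valued data. Throughout this section $D_f=\KL$.

\subsection{The smallest singular value sets the time}
The factor $\sigma_0^2$ in~\eqref{eq:LOWY} is of course needed for $\calG=\sigma_0\Amat$. The next theorem shows that it is also needed when~\eqref{eq:det} converges at the rate $e^{-2t}$ with probability $1-\eps$.

\begin{theorem}\label{thm:rate}
Let $m\ge3$, $\rho_0=\calN(0,\Imat_m)$, $\nu=\calN(a,1)$ and $\eps\in(0,1)$. There are $c,\tau_0>0$ and smooth surjections $\calG_\sigma:\bbR^m\to\bbR$, for $0<\sigma\le c$, such that:
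\begin{itemize}
\item[1)] $\sigma\le|\nabla\calG_\sigma|\le L$ and $|\calG_\sigma-\Amat|\le\eps$ everywhere, with $L$ depending only on $m$. Moreover, $\calG_\sigma=\Amat$ outside a closed union of lines parallel to $e_1$ of $\rho_0$-mass at most $\eps$.
\item[2)] Every discrete flow with $\tau\le\tau_0$, every minimizing movement and every weak solution for $\calG_\sigma$ is $\eps$-frozen for $t\le c\,\sigma^{-2}$. The initial energy is at most $a^2/2+1+|a|$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $u=(\bar u,w)\in\bbR^{m-1}\times\bbR$. Construct $\calG(\bar u)$ as in Section~\ref{sec:construction} for the standard Gaussian on $\bbR^{m-1}$, with $E_0=a^2/2$ and $M=E_0+1+|a|$. Set
\[
\tG(u)=\sqrt{1-\sigma^2}\,\calG(\bar u)+\sigma w\,,\qquad\text{so that}\qquad|\nabla\tG|^2=(1-\sigma^2)|\nabla\calG|^2+\sigma^2\,.
\]
Let $\calG_\sigma=\tG\circ O$, where $O$ is the rotation
\[
(x,w)\mapsto\big(\sqrt{1-\sigma^2}\,x-\sigma w,\ \sigma x+\sqrt{1-\sigma^2}\,w\big)
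\]
that fixes the other variables. Then $\calG_\sigma-\Amat=\sqrt{1-\sigma^2}\,(\calG-\Amat)\circ O$, and part 1) follows. Since $O$ preserves $\rho_0$, it suffices to prove part 2) for $\tG$.

The law $\tG\#\rho_0$ is the image of $\calG\#\rho_0$ under an Ornstein--Uhlenbeck kernel. This kernel does not increase the KL divergence from $\calN(0,1)$. It changes the mean by at most one, because $|\calG-\Amat|\le1$. The identity
\[
\KL(\mu\|\nu)=\KL(\mu\|\calN(0,1))-a\int y\,\rd\mu+a^2/2
\]
now gives $\KL(\tG\#\rho_0\|\nu)\le M$.

We check the conditions of Proposition~\ref{prop:pin}. Since $|\tG-\calG|\le\sigma(2|u|+1)$, condition (a) follows from~\eqref{eq:Omega} as soon as $\sigma(2R_T+1)\le\delta$. This holds for $\sigma\le c$ and $T\le c\sigma^{-2}$ if $c$ is small. Next, $|\nabla\tG|=1$ wherever $|\nabla\calG|=1$, and every compact interval is regular for $\tG$. Lemma~\ref{lem:order}, applied to $V_j\cap\{|u|\le R_T\}$, gives (b) with probability zero. We finish as in the proof of Theorem~\ref{thm:freeze}.
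\end{proof}

\begin{remark}
An upper bound of the same order holds for every minimizing movement, without the regularity assumed in~\eqref{eq:LOWY}. Let $\mu^\alpha$, $0\le\alpha\le1$, be the Wasserstein geodesic from $\mu=\calG_\sigma\#\rho^k$ to $\nu$. Moving particles along gradient lines produces a competitor in~\eqref{eq:JKO} with push-forward $\mu^\alpha$, at distance at most $\alpha\wass_2(\mu,\nu)/\sigma$ from $\rho^k$. Since $\KL(\cdot\|\nu)$ is $1$-convex along geodesics~\cite[Section 9.3]{AGS},
\[
E[\rho^{k+1}]\le(1-\alpha)E[\rho^k]+\frac\alpha2\Big(\frac{\alpha}{\tau\sigma^2}-(1-\alpha)\Big)\wass_2^2(\mu,\nu)\,.
\]
The last term vanishes for $\alpha=\tau\sigma^2/(1+\tau\sigma^2)$. In the limit, $E[\rho(t)]\le e^{-\sigma^2t}E[\rho_0]$. For $\eps<a^2/4$, the time needed to reach the misfit $a^2/4$ is therefore of exact order $\sigma^{-2}$.
\end{remark}

\subsection{Perturbations of the example}
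The map of Theorem~\ref{thm:freeze} is tuned: its cones have exactly the slope of $\Amat$. If the tuning is only approximate, particles can overtake each other, but they do so slowly.

\begin{theorem}\label{thm:persist}
Let $q\in C^1(\bbR)$, and let $\calG$ and $\tau_0$ be as constructed for Theorem~\ref{thm:freeze}. There is $c>0$ with the following property. Suppose that $\tG$ is smooth, $0<\kappa\le c$, and
\[
|\tG-\calG|+|\nabla\tG-\nabla\calG|\le\kappa\ \text{ on }\bbR^m\,,\qquad\KL(\tG\#\rho_0\|\nu)\le E_0+1\,.
\]
Then every discrete flow with $\tau\le\tau_0$ and every minimizing movement for $\tG$ is $\eps$-frozen for $t\le c\,\kappa^{-2}$.
\end{theorem}

\begin{proof}
Take $c\le\min\{\delta,1/10\}$, so that condition (a) of Proposition~\ref{prop:pin} holds. It remains to check (b). Fix $j$ and let $I=\{|y-y_j|<\ell-2\delta\}$. Then $\tG(V_j)\subset I$, and $|\nabla\tG|\ge1/2$ on $\tG^{-1}(I)$ by~\eqref{eq:eik}. Let $r_k$ be the density of $Y_k$ and $w_k=\wass_2(\rho^k,\rho^{k+1})$.

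For $\zeta\in C_c^\infty(I)$, the smooth vector field $\zeta(\tG)\nabla\tG/|\nabla\tG|^2$ is bounded by $2\|\zeta\|_\infty$, and $\tG$ maps its flow to the flow of $\zeta$. We use it to vary the minimizer $\rho^k$, for $k\ge1$. The energy has derivative $-\int(\zeta q)'\,(r_k/q)\,\rd y$, so minimality gives
\[
\Big|\int(\zeta q)'\,\frac{r_k}{q}\,\rd y\Big|\le2\|\zeta\|_\infty\frac{w_{k-1}}\tau\,.
\]
This bounds the total variation of $r_k/q$ on $I$. Since $r_k$ has mass one,
\[
\|r_k\|_{L^\infty(I)}\le C(1+w_{k-1}/\tau)\,,
\]
where $C$ depends only on $q$ and $I$.

Apply Lemma~\ref{lem:order}. By symmetry we may assume, at the cost of a factor two, that the first particle makes the longer step. Conditioning on that particle shows that a crossing in $V_j$ at step $k$ has probability at most $28\kappa\|r_k\|_{L^\infty(I)}w_k$. By~\eqref{eq:sum} and the Cauchy--Schwarz inequality, the sum over $1\le k<K$ is at most
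\[
28C\kappa\big(\sqrt{2MT}+2M\big)\,.
\]
A crossing at step $0$ requires $|Y_0-Y_0'|\le7\kappa\theta$. As in Step 3, its probability tends to zero with $\kappa$, uniformly in $\tG$. Hence (b) holds for $\kappa\le c$ and $T\le c\kappa^{-2}$ if $c$ is small, and we conclude as before.
\end{proof}

\subsection{Vector-valued data}\label{sec:vector}
Taking products gives examples for every number of observations. Discrete flows and minimizing movements are again defined by~\eqref{eq:JKO}.

\begin{corollary}\label{cor:vector}
Let $m>n\ge1$, $\Amat=(\Imat_n\ 0)$, $\rho_0=\calN(0,\Imat_m)$, $\nu=\calN(ae_1,\Imat_n)$ and $\eps\in(0,1)$. There is a smooth Lipschitz surjection $\calG:\bbR^m\to\bbR^n$ with $|\calG-\Amat|\le\eps$, equal to $\Amat$ outside a set of $\rho_0$-mass at most $\eps$, such that every minimizing movement satisfies
\[
\KL(\calG\#\rho(t)\|\nu)\ge a^2/2-\eps\qquad\text{for all }t\ge0\,.
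\]
If $m\ge n+2$, there is $c>0$ such that for each $0<\sigma\le c$ one can instead require~\eqref{eq:jac} with $\sigma_0=\sigma$, and the lower bound then holds for $t\le c\sigma^{-2}$.
\end{corollary}

For comparison, the misfit for the map $\Amat$ itself is $e^{-2t}a^2/2$.

\begin{proof}
Reorder the variables as $(u',u'')\in\bbR^{m-n+1}\times\bbR^{n-1}$, and put $\calG(u)=(g(u'),u'')$, where $g$ is the scalar map of Theorem~\ref{thm:freeze} or Theorem~\ref{thm:rate}. Let $(\rho^k)$ be a discrete flow for $g$, and let $\pi=\calN(0,\Imat_{n-1})$. Passing to the $u'$-marginal does not increase either term of~\eqref{eq:JKO}, and it preserves both for products with $\pi$. Hence $(\rho^k\otimes\pi)$ is a discrete flow for $\calG$ with the same energies. We only need to show that there is no other.

A step of~\eqref{eq:JKO} from an absolutely continuous measure has a unique minimizer. Indeed, $E$ is convex, so the average of optimal plans to two minimizers is again optimal, and by Brenier's theorem it is induced by a map. It thus suffices to prove that $\rho^{k+1}$ is absolutely continuous if $\rho^k$ is.

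We use the notation of the proof of Lemma~\ref{lem:order}, for $g$. As $Y_{k+1}$ has a density, Sard's theorem gives $\nabla g(U_{k+1})\ne0$ almost surely. The nearest point property then gives $U_k=U_{k+1}+\Lambda\nabla g(U_{k+1})$ for a scalar $\Lambda$. Restrict to the event where $|U_k|$, $|U_{k+1}|$ and $|\nabla g(U_{k+1})|^{-1}$ are at most an integer $i$. Moving $U_{k+1}$ along the normal to its level set yields
\[
\cost(U_k,y)\le\cost(U_k,Y_{k+1})-2\Lambda(y-Y_{k+1})+C_i(y-Y_{k+1})^2
\]
for $y$ near $Y_{k+1}$ and, after enlarging $C_i$, for all $y\in g(\{|u'|\le i\})$. Inserting this in~\eqref{eq:mono} shows that $(Y_{k+1},\Lambda+C_iY_{k+1})$ lies on a fixed monotone graph. A monotone function is differentiable almost everywhere, so outside a null set its graph is covered by countably many Lipschitz graphs. As $Y_{k+1}$ has a density, almost surely $U_k=\Psi(U_{k+1})$ for some $\Psi$ in a fixed countable family of locally Lipschitz maps. These maps preserve Lebesgue null sets. If $\rho^{k+1}$ charged a null set, then so would $\rho^k$.
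\end{proof}

\begin{remark}
Our argument uses the order of the real line, and for $n\ge2$ it gives only product examples. We do not know whether every initial law and data law can be frozen in that case. We also do not know whether the time $c\kappa^{-2}$ in Theorem~\ref{thm:persist} can be replaced by infinity.
\end{remark}

\section{Problem III: the choice of misfit}\label{sec:III}
The key property of the $f$-divergence in Proposition~\ref{prop:pin} is~\eqref{eq:nopile}, which forbids the trapped particles to pile up. The misfit
\[
E_W[\rho]=\wass_2^2(\calG\#\rho,\nu)
\]
allows them to do so. We show that its flow behaves like~\eqref{eq:det}: the final error is controlled by the mass of a tube around the defect. Flows are now defined by~\eqref{eq:JKO} with $E_W$ in place of $E$, and again $n=1$.

\begin{theorem}\label{thm:wass}
Let $\calG$ be continuous and $R,b>0$. Suppose that $\calG=\Amat$ outside $Q=\{|x|\le R,\ |z|\le b\}$ and $|\calG|\le R$ on $Q$. Define
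\[
\omega(\alpha)=8\sup\Big\{\int(R^2+y^2)\chi\,\rd\nu:\ 0\le\chi\le1,\ \int\chi\,\rd\nu\le\alpha\Big\}\,.
\]
Then every minimizing movement of $E_W$ satisfies
\[
E_W[\rho(t)]\le e^{-2t}E_W[\rho_0]+\omega\big(\rho_0(|z|\le2b)\big)\,.
\]
In particular, the map in Theorem~\ref{thm:freeze} can be chosen so that $E_W[\rho(t)]\le e^{-2t}E_W[\rho_0]+\eps$.
\end{theorem}

\begin{proof}
Let $\tau\le1/6$, and glue optimal plans to obtain particles $U_k\sim\rho^k$. We first bound the mass in the tube $\{|z|\le b\}$. If $Z\sim\nu$ is optimally coupled to $\calG(U_{k+1})$, then $U_{k+1}$ almost surely minimizes
\[
u\mapsto|\calG(u)-Z|^2+\frac1{2\tau}|u-U_k|^2\,,
\]
since otherwise a measurable selection of minimizers would improve on $\rho^{k+1}$. When $U_{k+1}$ is outside the tube, differentiation in $z$ shows that $U_k$ and $U_{k+1}$ have the same $z$-component. A particle that starts with $|z|>2b$ therefore keeps its $z$-component unless one of its steps is longer than $b$. By~\eqref{eq:sum} for $E_W$,
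\[
\rho^k(|z|\le b)\le\alpha_\tau:=\rho_0(|z|\le2b)+2\tau E_W[\rho_0]/b^2\qquad\text{for all }k\,.
\]

Next, let $Z\sim\nu$ be optimally coupled to $Y=\calG(U_k)$, and put $\gamma=2\tau/(1+2\tau)\le1/4$. Call a particle \emph{free} if it is outside the tube or if $|Y|>\max\{2R,|Z|\}$. We build a competitor by moving each free particle by $\gamma(Z-Y)e_1$ and leaving the others in place. Both positions of a free particle are outside $Q$, so its total cost is
\[
\Big((1-\gamma)^2+\frac{\gamma^2}{2\tau}\Big)|Y-Z|^2=(1-\gamma)|Y-Z|^2\,.
\]
The other particles have mass at most $\alpha_\tau$ and satisfy $|Y-Z|^2\le8(R^2+Z^2)$. Consequently,
\[
E_W[\rho^{k+1}]\le(1-\gamma)E_W[\rho^k]+\gamma\,\omega(\alpha_\tau)\,,\qquad\text{and so}\qquad E_W[\rho^k]\le\frac{E_W[\rho_0]}{(1+2\tau)^{k}}+\omega(\alpha_\tau)\,.
\]
The function $\omega$ is concave and tends to zero at the origin, hence is continuous. Letting $\tau\to0$ and using the lower semicontinuity of $E_W$ proves the estimate.

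For the map~\eqref{eq:G}, take $R=\max_j|y_j|+1$ and $b=4\ell$. Since $R$ is fixed before $\ell$, we may also require $\omega(\rho_0(|z|\le8\ell))\le\eps$ in Step 2.
\end{proof}

\begin{remark}
For direct inversion, stability in an $f$-divergence does not depend on the conditioning of the forward map, while stability in $\wass_2$ does~\cite[Theorems 1 and 3]{LOWY}. Theorems~\ref{thm:freeze} and~\ref{thm:wass} give the opposite comparison for the gradient flow in the presence of a defect. There the $f$-divergence is the fragile choice.
\end{remark}

\end{document}
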